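\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{{\cal E}}
\newcommand{\F}{{\cal F}}
\newcommand{\Uad}{{\cal U}_{ad}}
\newcommand{\head}[1]{\vskip6pt\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\large\bf LIMITS OF SUFFICIENCY OF THE STOCHASTIC MINIMUM PRINCIPLE FOR FULLY OBSERVED SYSTEMS WITH ADDITIVE L\'EVY NOISE AND RELAXED DRIFT CONTROLS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip20pt
\begin{center}{\bf ABSTRACT}\end{center}
We ask when the minimum principle is also sufficient for optimality, with no convexity assumed. The systems are fully observed and have controlled drift, additive L\'evy noise and smooth bounded data. In dimension two or more we construct non optimal extremals for a problem whose value function does not depend on the state. The construction works whenever two coordinates of the noise are nonzero and symmetric, with exponents $O(\xi^2/\log^p\xi)$ for some $p>1$. On the line we prove that every extremal of every problem is optimal if and only if the noise has unbounded variation. For isotropic stable noise of index $\alpha<2$ in $R^n$, the principle is therefore sufficient exactly when $n=1$ and $\alpha\geq1$.

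\section{Introduction}

The stochastic minimum principle states that an optimal control minimizes a Hamiltonian along the solution of a forward-backward system. Ahmed and Charalambous \cite{AC} derive conditions of this kind for non convex problems with relaxed controls, for both continuous and jump diffusions. A control satisfying these conditions is called an extremal. The strongest improvement one can hope for is a converse saying that every extremal is optimal. The usual converses assume convexity of the Hamiltonian and of the terminal cost; see \cite{Bismut,YZ}, and \cite{Bahlali} for relaxed controls and \cite{FOS} for jumps.\\

Noise can take the place of convexity. For non degenerate Brownian noise, extremal feedback controls were studied by Haussmann \cite{Haussmann}. When the minimizer of the Hamiltonian is regular enough, the uniqueness theorems for forward-backward equations \cite{MPY,Delarue} identify the adjoint process with the gradient of the value function, and optimality follows. Rough dependence on the state is treated in \cite{MZZ,LMT}, with coefficients continuous in the backward variable. That continuity is lost for a general control set, since the minimizer can jump.

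For jump noise the corresponding analysis concerns the HJB equation and the conservation law satisfied by its gradient. With stable noise of index $\alpha>1$ and a smooth Hamiltonian, solutions are smooth in every dimension \cite{DI}. The case $\alpha=1$ is treated in \cite{KNS,Silvestre}, and shocks can form when $\alpha<1$ \cite{ADV,KNS}. For the Burgers equation with a regular dissipation kernel, the borderline was located in \cite{DKSV}; in probabilistic terms it is unbounded variation of the noise. These results suggest that the minimum principle should be sufficient whenever the noise prevents shocks.\\

In this article we show that this expectation is false in dimension two and higher, and correct on the line. Throughout, the information is full, the control enters only the drift and the cost, the noise is an additive L\'evy process, and the data are smooth with bounded derivatives.

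The main construction (Theorem 3.2) gives, for each horizon, one $C^\infty$ planar problem that has a continuum of non optimal extremals under isotropic stable noise of every index $\alpha<2$. The dynamics are $dx=u\,dt+dL$. The running cost is quadratic in the control, with a positive weight that vanishes to infinite order at the terminal time. The value function does not depend on $x$, so there is no shock. The extremals are regular controls and use no extra randomization. The construction also covers symmetric coordinates whose exponents come within a factor $\log^p\xi$, $p>1$, of the Gaussian exponent $\xi^2$.

On the line we settle the question for all L\'evy processes and all compact control sets. If the noise has unbounded variation, every extremal is optimal (Theorem 4.4). If it has bounded variation, this fails for a problem with two actions (Theorem 5.1). The positive result assumes no symmetry, density or moment of the noise, and allows a non differentiable minimized Hamiltonian. We make no claim about non degenerate Brownian noise in several dimensions.\\

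Several ideas are borrowed. Cascades of alternating shear flows are familiar in fluid mixing, and were recently used to study non uniqueness of trajectories under irregular drifts \cite{HR,GGS}. Here the data are smooth, the state equation is well posed for each control, and the shears act on the adjoint process. The gain produced by one shear reflects the scaling behind the H\"older exponent $1-\alpha/2$ in \cite{Priola}. On the line, enclosing all backward components between two solutions of a partial differential equation is related to the nodal sets of \cite{MZZ}. We combine this with a one sided estimate of Oleinik type \cite{Oleinik} and with sup-convolution \cite{LL}.\\

Section 2 formulates the problem. Section 3 contains the construction in two or more dimensions. Sections 4 and 5 treat unbounded and bounded variation on the line. Section 6 specializes the results to stable noise and to the bounded L\'evy measures of \cite{AC}.

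\section{Formulation of the Sufficiency Problem}

Let $(\Omega,\F,\F_{t\geq0},P)$ satisfy the usual conditions, and let $\E$ denote expectation. Let $L$ be an adapted $R^n$-valued L\'evy process whose increments after time $t$ are independent of $\F_t$. Its L\'evy measure is denoted by $\pi$. Let $I=[0,T]$ and let $U\subset R^d$ be compact. The set $\Uad$ of relaxed controls consists of the progressively measurable processes with values in the probability measures on $U$. We write $f(u_t)=\int_Uf(a)u_t(da)$. Regular controls are those whose values are Dirac measures.

For an $\F_0$-measurable initial state $x_0$, the system and the cost are
\begin{gather}
dx(t)=b(t,x(t),u_t)\,dt+dL(t),\qquad x(0)=x_0,\label{state}\\
J(u)=\E\Bigl\{\int_0^T\ell(t,x(t),u_t)\,dt+\Phi(x(T))\Bigr\}.
\end{gather}
We always assume:

\head{(A)} The functions $b,\ell,\Phi$ are infinitely differentiable in $(t,x)$. They and all these derivatives are bounded and continuous on $I\times R^n\times U$.

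\vskip6pt
Equation (\ref{state}) then has a unique solution for each control. Define
\[
H(t,x,p,a)=(b(t,x,a),p)+\ell(t,x,a),\qquad h(t,x,p)=\min_{a\in U}H(t,x,p,a),
\]
and put $N=H-h\geq0$. The adjoint process of a control $u$ is the unique bounded solution of
\begin{equation}
\psi(t)=\E\Bigl\{\Phi_x(x(T))+\int_t^TH_x(s,x(s),\psi(s),u_s)\,ds\Bigm|\F_t\Bigr\}.\label{adj}
\end{equation}
This is the adjoint equation of \cite[Theorem 6.1]{AC}, written with conditional expectations. Its martingale integrands play no role in $H_x$ or in the minimization, because the noise is additive.

\head{Definition 2.1} A control $u\in\Uad$ is an {\it extremal} if
\begin{equation}
N(t,x(t),\psi(t),u_t)=0\qquad\hbox{for a.e. }t\in I,\ P\hbox{-a.s.}\label{min}
\end{equation}
The minimum principle is {\it sufficient for $L$} if every extremal minimizes $J$ on $\Uad$, for every choice of $T$, $U$, $x_0$ and data satisfying (A).

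\vskip6pt
The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Construction of Non Optimal Extremals in Two or More Dimensions}

In this section $n\geq2$, and the first two coordinates of the noise satisfy the following condition.

\head{(J)} For $r=1,2$, the process $L^r$ is symmetric and not identically zero. Its exponent, defined by $\E e^{i\xi L^r(t)}=e^{-t\Lambda_r(\xi)}$, satisfies $\Lambda_r(\xi)\leq C\xi^2/(\log\xi)^p$ for all large $\xi$ and some $p>1$.

\vskip6pt
The two coordinates may be dependent, and the other coordinates are arbitrary. Recall that for a symmetric exponent $\Lambda$, the function $\sqrt\Lambda$ is even, continuous and subadditive. In particular $\Lambda(2\xi)\leq4\Lambda(\xi)$.

Fix a smooth function $\chi$ with $0\leq\chi\leq1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. The first lemma shows that a rapidly oscillating shear has a large random effect.

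\head{Lemma 3.1} Let $Z$ be a symmetric real L\'evy process with exponent $\Lambda$. Let $\xi,\tau>0$ and suppose that $\Lambda(2\xi)\geq\Lambda(\xi)/4>0$. For $\phi\in R$ put
\[
S=\xi\int_0^\tau\chi(t/\tau)\cos(\phi+\xi Z(t))\,dt,\qquad\kappa=\tau\Lambda(\xi).
\]
There is an absolute constant $c>0$ such that
\[
\E|S-\E S|\geq
\begin{cases}
c\,\xi\sqrt{\tau/\Lambda(\xi)}&\hbox{if }\kappa\geq1,\\
c\,\xi\tau\kappa^3&\hbox{if }\kappa\leq1.
\end{cases}
\]

\head{Proof.} Write $\lambda=\Lambda(\xi)$ and $z_t=\cos(\phi+\xi Z(t))$. The process $M_t=z_t-z_0+\lambda\int_0^tz_s\,ds$ is a martingale with jumps bounded by $2$. Applying the generator to $\cos^2$ gives $d\langle M\rangle_t=\gamma_t\,dt$, where
\[
\gamma_t=\lambda+\bigl(\lambda-\tfrac12\Lambda(2\xi)\bigr)\cos(2\phi+2\xi Z(t)).
\]
Since $0\leq\Lambda(2\xi)\leq4\lambda$, we have
\[
\gamma_t\leq2\lambda,\qquad\E\gamma_t\geq\lambda(1-e^{-t\Lambda(2\xi)})\geq\lambda(1-e^{-t\lambda/4}).
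\]
Put $g(t)=\int_t^\tau\chi(s/\tau)e^{-\lambda(s-t)}ds$ and $\bar g=\min(\tau,1/\lambda)$. Then $0\leq g\leq\bar g$, and $g\geq c\bar g$ on $[\tau/4,\tau/2]$. Integration by parts gives
\[
S-\E S=\xi\bar g\,R,\qquad R=\int_0^\tau(g/\bar g)\,dM.
\]
It follows that $\E R^2\geq c\kappa\min(1,\kappa)$. The martingale defining $R$ has jumps at most $2$ and predictable quadratic variation at most $2\kappa$. The Burkholder--Davis--Gundy inequality therefore gives $\E R^4\leq C(1+\kappa^2)$. By H\"older's inequality,
\[
\E|R|\geq(\E R^2)^{3/2}(\E R^4)^{-1/2}.
\]
This is at least $c\sqrt\kappa$ if $\kappa\geq1$, and at least $c\kappa^3$ if $\kappa\leq1$. $\bullet$

\head{Theorem 3.2} Suppose that $n\geq2$ and (J) holds. Let $T>0$, $U=[0,4]^2$, $b(a)=(a_1,a_2,0,\dots,0)$ and $\Phi=0$. There is a running cost
\[
\ell(t,x,a)=\tfrac12\delta(t)\,|a-\beta(t,x)|^2
\]
satisfying (A), with $\delta>0$ on $[0,T)$, that has the following properties.

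(1) The value function does not depend on the state, and it is attained by a feedback control.

(2) For every $x_0$ there is a continuum of extremals, none of which is optimal. They are regular controls, adapted to the augmented filtration of $x_0$ and $L$.

\noindent For given $T$ and $n$, the same $\ell$ serves for all noises satisfying (J) whose exponents $\Lambda_1,\Lambda_2$ are nondecreasing on $[0,\infty)$.

\head{Proof.} The value function will have gradient zero. We build an adjoint process that starts away from zero and still reaches zero at time $T$. It does so in infinitely many stages. Each stage removes one component of the adjoint and leaves a much smaller one in the other coordinate.

\vskip4pt\noindent{\it Step 1: times and frequencies.} Let $\tau_k=c_T/(k\log^2(k+1))$ for $k\geq1$, with $c_T$ chosen so that $3\sum_k\tau_k=T$. Put
\[
t_k=3\sum_{l<k}\tau_l,\qquad s_k=t_k+\tau_k,\qquad I_k=[t_k,t_{k+1}],\qquad J_k=[s_k,s_k+\tau_k].
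\]
In stage $k$ let $(i,j)=(1,2)$ if $k$ is odd, and $(i,j)=(2,1)$ if $k$ is even. Let $\Xi_k=\exp(k/\log(k+1))$, and let $\xi_k$ be the largest maximizer of $\xi\mapsto\Lambda_i(2\xi)$ on $[\Xi_k,2\Xi_k]$. For nondecreasing exponents this gives $\xi_k=2\Xi_k$. The cost will depend on the noise only through the $\xi_k$, which explains the last assertion of the theorem.

Every point of $[0,2\Xi_k]$ is a difference of two points of $[2\Xi_k,4\Xi_k]$. By subadditivity, $\Lambda_i\leq4\Lambda_i(2\xi_k)$ on $[0,2\Xi_k]$. Hence
\[
\Lambda_i(2\xi_k)\geq\tfrac14\Lambda_i(\xi_k),\qquad
\Lambda_i(\xi_k)\geq\tfrac14\Lambda_i(2\xi_k)\geq\tfrac1{16}\max_{[0,1]}\Lambda_i>0.
\]
So Lemma 3.1 applies to $(L^i,\xi_k,\tau_k)$. Whatever the phase, its lower bound is at least
\begin{equation}
\mu_k=c\min\Bigl\{\xi_k\sqrt{\tau_k/\Lambda_i(\xi_k)},\ \xi_k\tau_k^4\Bigr\}>0.\label{mu}
\end{equation}
By (J), the square of the first entry is at least $c\,k^{p-1}/(\log k)^{p+2}$ for large $k$. The second entry also tends to infinity. Thus
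\begin{equation}
\mu_k\to\infty,\qquad\xi_k=e^{o(k)},\qquad\tau_k^{-1}=e^{o(k)}.\label{scales}
\end{equation}

\vskip4pt\noindent{\it Step 2: the cost.} Let $\chi_k(t)=\chi((t-s_k)/\tau_k)$ and $\tilde\chi_k(t)=\chi((t-t_k)/(3\tau_k))$. Then $\chi_k$ is supported in $J_k$, and $\tilde\chi_k=1$ on $J_k$. For $t\in I_k$ define
\[
\beta_i(t,x)=2-3\tilde\chi_k(t),\qquad\beta_j(t,x)=2+\chi_k(t)\sin(\xi_kx_i).
\]
On $I_k$ let $\delta$ decrease from $e^{-k}$ to $e^{-k-1}$ along a rescaled copy of one smooth step function that is constant near its endpoints. Set $\delta(T)=0$. By (\ref{scales}), each fixed derivative of $\ell$ is bounded on $I_k\times R^n\times U$ by $e^{-k+o(k)}$. Hence (A) holds, and $\ell$ vanishes to infinite order at $T$.

Let $\Pi$ be the projection onto $U$. Since $\beta_j\in[1,3]$, the number $\ell_0(t)=\min_a\ell(t,x,a)$ does not depend on $x$. The feedback $\Pi\beta(t,x)$ attains this minimum. It is bounded, and Lipschitz in $x$ on each $[0,T']$ with $T'<T$, so it defines an admissible control. The value function is therefore $\int_t^T\ell_0(s)\,ds$, which proves (1). Moreover, for every regular control,
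\begin{equation}
J(u)-\inf J\geq\tfrac12\,\E\int_0^T\delta(t)\,|u_t-\Pi\beta(t,x(t))|^2dt.\label{regret}
\end{equation}

\vskip4pt\noindent{\it Step 3: the candidate.} Let $y_1$ be a small nonzero real number. We construct $\psi$, $u$ and $x$ stage by stage. Only the first two components of $\psi$ will be nonzero, and we regard $\psi$ as a vector in $R^2$ with basis $e_1,e_2$. The control will always be
\begin{equation}
u_t=\Pi\bigl(\beta(t,x(t))-\psi(t)/\delta(t)\bigr).\label{control}
\end{equation}
This is the minimizer of $H(t,x(t),\psi(t),\cdot)$ on $U$.

Suppose that $x(t_k)$ and an $\F_{t_k}$-measurable number $y_k$ are given. On $[t_k,s_k]$ put $\psi=y_ke_i$. There $\beta$ does not depend on $x$, so (\ref{control}) and (\ref{state}) determine $u$ and $x$ explicitly. For $t\in J_k$ define
\[
X(t)=x_i(s_k)+L^i(t)-L^i(s_k),\qquad
S_k(t)=\xi_k\int_t^{s_k+\tau_k}\chi_k(s)\cos(\xi_kX(s))\,ds.
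\]
Write $\E_k$ for conditional expectation given $\F_{s_k}$, and put
\[
R_k=S_k(s_k)-\E_kS_k(s_k),\qquad m_k=\E_k|R_k|,\qquad
\zeta_k=\operatorname{sgn}R_k-\E_k\operatorname{sgn}R_k.
\]
Lemma 3.1 gives $m_k\geq\mu_k$. Also $|\zeta_k|\leq2$, $\E_k\zeta_k=0$ and $\E_k\{\zeta_kS_k(s_k)\}=m_k$. Now set $y_{k+1}=y_k\zeta_k/m_k$ and
\begin{equation}
\psi_j(t)=\E\{y_{k+1}|\F_t\},\qquad\psi_i(t)=\E\{y_{k+1}S_k(t)|\F_t\},\qquad t\in J_k.\label{stage}
\end{equation}
Then $\psi(s_k)=y_ke_i$ and $\psi(s_k+\tau_k)=y_{k+1}e_j$. Keep $\psi$ equal to the latter value on the last third of $I_k$. The indices $i$ and $j$ are exchanged in the next stage, so the pieces match.

Since $|y_{k+1}|\leq2|y_k|/\mu_k$ and $\mu_k\to\infty$, we have $|y_k|\leq C|y_1|e^{-2k}$. Also $|S_k(t)|\leq\xi_k\tau_k$. By (\ref{scales}),
\begin{equation}
|\psi(t)|\leq C|y_1|e^{-3k/2}\leq\delta(t),\qquad t\in I_k,\label{small}
\end{equation}
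provided that $|y_1|$ is below a threshold independent of $k$. On $J_k$ we have $\beta_i=-1$ and $\beta_j\in[1,3]$. Hence (\ref{control}) and (\ref{small}) give
\begin{equation}
u_{t,i}=0,\qquad u_{t,j}=\beta_j(t,x(t))-\psi_j(t)/\delta(t),\qquad t\in J_k.\label{onJ}
\end{equation}
Consequently $x_i=X$ on $J_k$, and $x_j$ is obtained by integration. On the last third of $I_k$ the control is again explicit. This completes the stage. All the conditional expectations are functions of $x_0$ and the past of $L$, because $L$ has independent increments.

\vskip4pt\noindent{\it Step 4: verification.} Outside the intervals $J_k$, we have $H_x=\ell_x=0$ and $\psi$ is constant on each remaining interval. On $J_k$ the only nonzero component of $H_x$ is, by (\ref{onJ}),
\[
\ell_{x_i}=-\delta\,(u_{t,j}-\beta_j)\,\chi_k\xi_k\cos(\xi_kx_i)=\psi_j\,\chi_k\xi_k\cos(\xi_kX).
\]
By (\ref{stage}) and the tower property, $\psi(t)+\int_0^tH_x\,ds$ is a martingale on $[0,T)$. It is bounded, and (\ref{small}) shows that $\psi(t)\to0$ as $t\to T$. Thus $\psi$ solves (\ref{adj}) with $\Phi=0$. By (\ref{control}), $u$ is an extremal.

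Near $t=0$ we have $\beta=(2,2)$ and $u_t-\Pi\beta=-y_1e_1/\delta(t)\neq0$. By (\ref{regret}), $u$ is not optimal. Different values of $y_1$ give different controls, which proves (2). $\bullet$

\head{Remark 3.3} For stable noise, the first entry of (\ref{mu}) is a multiple of $\sqrt{\tau_k\xi_k^{2-\alpha}}$. For Brownian motion it would be a multiple of $\sqrt{\tau_k}$ at every frequency, and the construction stops working. The vanishing of the weight $\delta$ also matters. It keeps $\ell$ smooth while the Lipschitz constant of the optimal feedback grows without bound near $T$.

\section{Sufficiency on the Line for Noise of Unbounded Variation}

In this section $n=1$ and $L$ has unbounded variation. Writing $\sigma^2$ for its Gaussian coefficient, this means that
\begin{equation}
\sigma\neq0\qquad\hbox{or}\qquad\int_{|v|\leq1}|v|\,\pi(dv)=\infty.\label{uv}
\end{equation}
We enclose the adjoint process of every extremal between two functions of the state. We then show that (\ref{uv}) forces the two functions together.

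Let $A$ be the generator of $L$, and let $A^*$ be that of $-L$. The latter maps $W^{2,1}(R)$ boundedly into $L_1(R)$, so $A$ acts on bounded functions in the sense of distributions. For $0<\nu\leq1$ put $A_\nu=A+\nu\partial_x^2$, with semigroup $P^\nu_s$. We use two standard facts.

\head{(P1)} Let $f(t,x,p,q)$ be globally Lipschitz in $(p,q)$. For bounded $(p,q)$, let it be bounded and Lipschitz in $(t,x)$. If the terminal value is smooth with bounded derivatives, then $w_t+A_\nu w+f(t,x,w,w_x)=0$ has a solution for which $w,w_t,w_x,w_{xx}$ are bounded and uniformly continuous.

\head{(P2)} Let $w$ and $w_x$ be bounded and uniformly continuous, with $w(T,\cdot)\leq M'$. Suppose that $w_t+A_\nu w+M(|w|+|w_x|)+M'\geq0$ in distributions, where $M,M'\geq0$. Then $w\leq M'(1+T)e^{MT}$.

\vskip6pt
Fact (P1) follows by Picard iteration and the H\"older estimates for the heat kernel, since $P_s^\nu$ is a heat operator composed with a convolution by a probability measure. Fact (P2) is the classical maximum principle, applied after mollification.

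We also use an envelope identity. Let $w$ be $C^1$, and suppose that $F(x)=h(t,x,w(x))$ is differentiable at $x$. Then
\begin{equation}
F'(x)=H_x(t,x,w(x),a)+b(t,x,a)w'(x)\label{env}
\end{equation}
for every minimizing action $a$. Indeed, $H(t,\cdot,w(\cdot),a)-F$ is nonnegative and vanishes at $x$.

For $0<\varepsilon\leq1$ define
\[
K_\varepsilon(t,x,p,q)=\max_{a\in U}\bigl\{H_x(t,x,p,a)+b(t,x,a)q-\varepsilon^{-1}N(t,x,p,a)\bigr\}.
\]
Let $K_0$ be the maximum of $H_x+bq$ over the actions with $N(t,x,p,a)=0$. Then $|K_\varepsilon|\leq C(1+|p|+|q|)$ for $0\leq\varepsilon\leq1$. Compactness of $U$ shows that $(\varepsilon,x,p,q)\mapsto K_\varepsilon$ is upper semicontinuous, including at $\varepsilon=0$. By (P1) we can solve
\begin{align}
\varphi_t+A_\nu\varphi+K_\varepsilon(t,x,\varphi,\varphi_x)&=0,&\varphi(T)&=\Phi_x,\label{pen}\\
V^\nu_t+A_\nu V^\nu+h(t,x,V^\nu_x)&=0,&V^\nu(T)&=\Phi.\label{hjb}
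\end{align}
Below, $C$ is independent of $\varepsilon$ and $\nu$, while $C_\varepsilon$ may depend on $\varepsilon$ but not on $\nu$. We write $\rho_r$ for a smooth mollifier in $x$ of radius $r$.

\head{Lemma 4.1} The solution of (\ref{pen}) has the following properties.

(1) $|\varphi|\leq C$, $\varphi_x\leq C$ and $|\varphi_x|\leq C_\varepsilon$.

(2) $V_x^\nu\leq\varphi$.

(3) For every extremal and every $t$, $\psi(t)\leq\varphi(t,x(t))+C_\varepsilon\sqrt\nu$ a.s.

\head{Proof.} The bound on $|\varphi|$ follows from (P2) and the growth of $K_\varepsilon$. Put $q=\varphi_x$. For fixed $t$, the functions
\[
k(x)=K_\varepsilon(t,x,\varphi,q),\qquad F(x)=h(t,x,\varphi)
\]
are Lipschitz. Take a point where both are differentiable, and let $a$ attain the maximum in $K_\varepsilon$ there. The argument for (\ref{env}) gives
\[
k'=H_{xx}+2b_xq+bq_x-\varepsilon^{-1}(H_x+bq-F'),
\]
with $H$ and $b$ evaluated at $a$. Comparing $a$ with a minimizer of $H$ and using (\ref{env}), we find
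\[
H_x+bq-F'\geq\varepsilon^{-1}N\geq0.
\]
So the singular term in $k'$ has a favourable sign, and almost everywhere
\[
k'\leq C(1+|q|+|q_x|),\qquad|k'|\leq C_\varepsilon(1+|q|+|q_x|).
\]
Since $q_t+A_\nu q+k'=0$ in distributions, (P2) proves (1).

Next let $w=V_x^\nu$. Differentiating (\ref{hjb}) and using (\ref{env}) gives
\[
w_t+A_\nu w+K_\varepsilon(t,x,w,w_x)\geq0.
\]
Applying (P2) to $w-\varphi$ proves (2).

For (3), let $w=\varphi*\rho_r$ with $r=\sqrt\nu$. By (1), $|w-\varphi|\leq C_\varepsilon r$ and $|\nu w_{xx}|\leq C_\varepsilon r$. Mollifying (\ref{pen}) therefore gives, for every $a\in U$,
\[
w_t+Aw+b(t,x,a)w_x+(H_x-\varepsilon^{-1}N)(t,x,w,a)\leq C_\varepsilon r.
\]
Along the extremal put $f(t,p)=(H_x-\varepsilon^{-1}N)(t,x(t),p,u_t)$, which is $C_\varepsilon$-Lipschitz in $p$. By (\ref{min}), $\psi$ solves the backward equation with driver $f$. By It\^o's formula, $w(t,x(t))$ is a supersolution of that equation up to an error $C_\varepsilon r$. Linearizing $f$ and using (\ref{adj}), the difference $D(t)=\psi(t)-w(t,x(t))$ satisfies
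\[
dD=-(\gamma_tD+e_t)\,dt+dM,\qquad|\gamma_t|\leq C_\varepsilon,\quad e_t\leq C_\varepsilon r,\quad D(T)\leq Cr,
\]
for a martingale $M$. Multiplying by $\exp\int_0^t\gamma$ and conditioning gives $D\leq C_\varepsilon r$. $\bullet$

\vskip6pt
The next lemma is a chain rule. It is the step that needs continuity in the state. For a bounded continuous $w$ and $\lambda>0$, let
\[
w^\lambda(x)=\max_y\{w(y)-(y-x)^2/(2\lambda)\}.
\]
This function is Lipschitz and semiconvex. Where it has a derivative $q$, the maximizer is $y=x+\lambda q$, and $w(y)=w^\lambda(x)+\lambda q^2/2$. For fixed $t$ we put
\[
{\cal K}_\varepsilon^\lambda[w](x)=K_\varepsilon\bigl(t,\ x+\lambda q,\ w^\lambda(x)+\lambda q^2/2,\ q\bigr),\qquad q=(w^\lambda)'(x).
\]

\head{Lemma 4.2} Fix $t$. Let $\theta$ be bounded and continuous on $R$, with $\theta(x)-C_0x$ nonincreasing for some $C_0\geq0$. Put $F(x)=h(t,x,\theta(x))$. Then for every nonnegative $\zeta\in C_c^\infty(R)$,
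\[
\limsup_{\lambda\to0}\int\zeta\,{\cal K}_0^\lambda[\theta]\,dx\leq-\int\zeta'F\,dx.
\]

\head{Proof.} The distributional derivative of $\theta$ is $\theta'dx-\mu$, where $\mu\geq0$ is singular. Let $q_\lambda=(\theta^\lambda)'$. Let $z_\lambda(x)=(y,\theta(y))$, where $y$ is the maximizer, and let $z(x)=(x,\theta(x))$. Since $|y-x|\leq C\sqrt\lambda$, we have $z_\lambda\to z$ locally uniformly.

The function $\theta^\lambda$ is a supremum of translates of $\theta$ minus constants, so $q_\lambda\leq C_0$. At a point of differentiability of $\theta$, the number $q_\lambda$ maximizes $q\mapsto\theta'(x)q-q^2/2+o(1)|q|$. Hence $q_\lambda\to\theta'$ almost everywhere. Put $r_\lambda=q_\lambda-\theta'$. Then $r_\lambda^+\leq C_0-\theta'$, so $r_\lambda^+\to0$ locally in $L_1$. Since $\theta^\lambda\to\theta$, it follows that $r_\lambda^-dx\to\mu$ vaguely.

Let $\underline b(x,p)$ be the least value of $b(t,x,a)$ among the minimizers of $H(t,x,p,\cdot)$. It is bounded and lower semicontinuous. We have
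\[
K_0(t,z_\lambda,q_\lambda)\leq K_0(t,z_\lambda,\theta')+Cr_\lambda^+-\underline b(z_\lambda)r_\lambda^-.
\]
Apply Fatou's lemma to the first term, and approximate $\underline b$ from below by continuous functions in the last. This gives
\begin{equation}
\limsup_{\lambda\to0}\int\zeta\,{\cal K}_0^\lambda[\theta]\,dx\leq\int\zeta K_0(t,z,\theta')\,dx-\int\zeta\,\underline b(z)\,d\mu.\label{chain}
\end{equation}
Parametrize the graph by $s=(C_0+1)x-\theta(x)$. As $\theta$ is continuous, this is a homeomorphism of $R$, and $x,\theta,F$ are Lipschitz functions of $s$. At almost every $s$, the argument for (\ref{env}) gives
\[
\frac{dF}{ds}=H_x(t,z,a)\frac{dx}{ds}+b(t,x,a)\frac{d\theta}{ds}
\]
for every minimizer $a$. The set where $dx/ds>0$ carries $dx$, and the set where $dx/ds=0$ carries $\mu$. Thus $dF=K_0(t,z,\theta')\,dx-\underline b(z)\,d\mu$, and the right side of (\ref{chain}) is $\int\zeta\,dF$. $\bullet$

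\head{Lemma 4.3} Suppose that (\ref{uv}) holds. Let $\varphi_j$ solve (\ref{pen}) with parameters $\varepsilon_j,\nu_j\to0$. Along a subsequence, $\varphi_j(t,\cdot)$ converges locally in $L_1$, for every $t$, to a bounded function $\theta^+(t,\cdot)$ that is weakly continuous in $t$. For almost every $t$ the limit is continuous in $x$ and the convergence is locally uniform. Moreover,
\begin{equation}
\theta^+_t+A\theta^++\partial_x\bigl[h(t,x,\theta^+)\bigr]\geq0\quad\hbox{in distributions on }(0,T)\times R.\label{sub}
\end{equation}

\head{Proof.} By Lemma 4.1(1), the functions $\varphi_j(t,\cdot)$ have uniformly bounded variation on bounded intervals. For $\zeta\in C_c^\infty(R)$, equation (\ref{pen}) then shows that $t\mapsto\int\varphi_j\zeta\,dx$ is Lipschitz uniformly in $j$. The theorems of Arzel\`a--Ascoli and Helly give the subsequence. The function $\theta^+(t,x)-Cx$ is nonincreasing in $x$.

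To prove continuity, let
\[
\Gamma(w)(x)=\sigma^2w'(x)^2+\int(w(x+v)-w(x))^2\pi(dv).
\]
Equation (\ref{pen}) gives
\[
(\partial_t+A_{\nu_j})\varphi_j^2\geq\Gamma(\varphi_j)-C(1+|\partial_x\varphi_j|).
\]
Integrating against $\zeta\geq0$ yields $\int_0^T\!\int\zeta\,\Gamma(\varphi_j)\,dx\,dt\leq C_\zeta$. By lower semicontinuity the same bound holds for $\theta^+$. So $\Gamma(\theta^+(t,\cdot))$ is locally integrable for almost every $t$. Fix such a $t$. If $\sigma\neq0$, then $\theta^+(t,\cdot)$ is locally in $W^{1,2}$ and hence continuous. Otherwise, a jump at a point where $\zeta>0$ would give
\[
\int\zeta(x)\bigl(\theta^+(t,x+v)-\theta^+(t,x)\bigr)^2dx\geq c|v|
\]
for all small $v$, contradicting (\ref{uv}). Thus $\theta^+(t,\cdot)$ is continuous in either case. Monotone functions that converge to a continuous limit converge locally uniformly, so the same is true of $\varphi_j(t,\cdot)$.

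It remains to prove (\ref{sub}). Let $\varphi$ solve (\ref{pen}), and let $\varphi^\lambda$ be its sup-convolution in $x$. Apply Duhamel's formula at the maximizer $y$ belonging to $(t,x)$. We have $\varphi_x(t,y)=\varphi_x^\lambda(t,x)$ for almost every $x$, and
\[
\varphi(t+s,\cdot+y-x)-(y-x)^2/(2\lambda)\leq\varphi^\lambda(t+s,\cdot).
\]
It follows that
\[
\varphi^\lambda(t,x)\leq P_s^\nu\varphi^\lambda(t+s,\cdot)(x)+s\,{\cal K}_\varepsilon^\lambda[\varphi(t,\cdot)](x)+o(s),
\]
with an error uniform in $(t,x)$. Integrate against a nonnegative test function, divide by $s$ and let $s\to0$. We obtain
\[
\varphi^\lambda_t+A_\nu\varphi^\lambda+{\cal K}_\varepsilon^\lambda[\varphi]\geq0.
\]
Now take $\varphi=\varphi_j$ and keep $\lambda$ fixed. For almost every $t$, $\varphi_j^\lambda\to(\theta^+)^\lambda$ locally uniformly. By semiconvexity the $x$-derivatives converge almost everywhere, and they are bounded by $C/\sqrt\lambda$. Upper semicontinuity of $K$ and Fatou's lemma give
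\[
(\theta^+)^\lambda_t+A(\theta^+)^\lambda+{\cal K}_0^\lambda[\theta^+]\geq0.
\]
The last term is locally bounded in $L_1(dx)$, uniformly in $t$ and $\lambda$, by the one sided bound on the slopes. Letting $\lambda\to0$ and using Lemma 4.2 proves (\ref{sub}). $\bullet$

\head{Theorem 4.4} Suppose that $n=1$, that $L$ has unbounded variation and that (A) holds. Then every extremal is optimal. More precisely, there is a bounded function $\theta$, continuous in $x$ for almost every $t$, such that every extremal satisfies $\psi(t)=\theta(t,x(t))$ a.s.\ for almost every $t$.

\head{Proof.} Consider also the reflected problem, with noise $-L$ and data $-b(t,-x,a)$, $\ell(t,-x,a)$, $\Phi(-x)$. It has the same extremals, with state $-x(t)$ and adjoint $-\psi(t)$. Choose $\varepsilon_j\to0$, and then $\nu_j\to0$ so fast that the errors in Lemma 4.1(3) tend to zero for both problems. Let $\varphi_j^+$ and $\tilde\varphi_j$ be the solutions of (\ref{pen}) for the original and the reflected problem, and put $\varphi_j^-(t,x)=-\tilde\varphi_j(t,-x)$. By Lemma 4.1,
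\begin{equation}
\varphi_j^-\leq V_x^{\nu_j}\leq\varphi_j^+,\qquad
\varphi_j^-(t,x(t))-o(1)\leq\psi(t)\leq\varphi_j^+(t,x(t))+o(1).\label{sandwich}
\end{equation}
Lemma 4.3 gives limits $\theta^-\leq\theta^+$, where $\theta^-$ satisfies the reverse of (\ref{sub}). The difference $D=\theta^+-\theta^-\geq0$ therefore satisfies
\[
D_t+AD+G_x\geq0,\qquad D(T,\cdot)=0,
\]
where $G=h(t,x,\theta^+)-h(t,x,\theta^-)$ and $|G|\leq CD$. Define
\[
w(x)=\int_0^\infty e^{-s}\,\E\operatorname{sech}(x-L(s))\,ds.
\]
Then $w>0$, $w\in W^{2,1}(R)$, $|w'|\leq w$ and $A^*w=w-\operatorname{sech}\leq w$. By approximation we may use $w$ as a test function. The continuous function $m(t)=\int Dw\,dx\geq0$ then satisfies $m'+Cm\geq0$ and $m(T)=0$. Hence $m=0$, and $\theta^+=\theta^-=:\theta$.

By (\ref{sandwich}), for almost every $t$ we have $\psi(t)=\theta(t,x(t))$ a.s., and $V_x^{\nu_j}(t,\cdot)\to\theta(t,\cdot)$ boundedly and locally uniformly.

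Finally let $W_j=V^{\nu_j}*\rho_{r_j}$ with $r_j=\sqrt{\nu_j}$. Since $|\nu_j\partial_x^2W_j|\leq Cr_j$, equation (\ref{hjb}) gives
\[
\partial_tW_j+AW_j=-h(t,\cdot,V_x^{\nu_j})*\rho_{r_j}+O(r_j).
\]
Let $v\in\Uad$ be any control, with state $x^v$. It\^o's formula and dominated convergence yield
\[
J(v)-\E W_j(0,x_0)\longrightarrow\E\int_0^TN\bigl(t,x^v(t),\theta(t,x^v(t)),v_t\bigr)\,dt.
\]
The limit is nonnegative for every $v$, and it is zero for an extremal $u$ by (\ref{min}). Subtracting the two relations gives $J(v)\geq J(u)$. $\bullet$

\section{Failure on the Line for Noise of Bounded Variation}

When (\ref{uv}) fails, the state can avoid a repelling switching curve with high probability. The adjoint equation then does not detect that the curve is in the wrong place.

\head{Theorem 5.1} Suppose that $n=1$ and $L$ has bounded variation. There are a horizon $T$, a deterministic initial state and data satisfying (A), with $U=\{-1,1\}$, for which some regular extremal is not optimal. This extremal is adapted to the augmented filtration of $L$.

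\head{Proof.} We may absorb the drift of $L$ into $b$ and assume that $L$ is the sum of its jumps. Put $m=\int(|v|\wedge1)\pi(dv)<\infty$. Then $\E(|L(s)|\wedge1)\leq ms$.

Choose $\Phi\in C_c^\infty(R)$ with $\Phi(x)=-x^2/2$ on $[-4,4]$. Choose a smooth nondecreasing function $\lambda$, equal to $0$ on $(-\infty,1]$ and to $2\|\Phi_x\|_\infty$ on $[2,\infty)$. For a large constant $K$ put
\[
T=1/K,\qquad x_0=-\tfrac12,\qquad b(a)=Ka,\qquad\ell(x,a)=K\lambda(-ax).
\]
The constants $C$ below do not depend on $K$.

Let $\gamma(t)=-K(T-t)/2$. We use the control $u_t=1$ if $x(t)\geq\gamma(t)$, and $u_t=-1$ otherwise. The process $z=x-\gamma$ must then solve
\[
z(t)=\int_0^tg(z(s))\,ds+L(t),\qquad
g(z)=\begin{cases}K/2,&z\geq0,\\-3K/2,&z<0.\end{cases}
\]
The function $g$ is nondecreasing and right continuous. Picard iteration started from $Kt/2+L(t)$ therefore decreases to the pathwise maximal solution, which is adapted. We take this solution. Since $|\gamma|\leq1/2$, both $\ell$ and $\ell_x$ vanish along it. Hence $\psi(t)=\E\{\Phi_x(x(T))|\F_t\}$.

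Let $G_t$ be the event that $|L(t+r)-L(t)|\leq Kr/2$ for all $0\leq r\leq T-t$. It is independent of $\F_t$. The sum of the absolute jumps of size at most $1$ up to time $r$, divided by $r$, is a reversed martingale with mean at most $m$. A larger jump occurs in $I$ with probability at most $m/K$. The maximal inequality thus gives $P(G_t^c)\leq3m/K$.

On $G_t$ the control is constant on $[t,T]$. Indeed, if $z(t)<0$, then $z$ cannot reach $[0,\infty)$. If $z(t)\geq0$, the path continued with drift $K/2$ stays nonnegative, and so it is the maximal solution.

Condition (\ref{min}) reads
\[
2u_t\psi(t)\leq\lambda(u_tx(t)).
\]
It holds if $u_tx(t)\geq2$, by the choice of $\lambda$. In the remaining case $|x(t)|\leq2$. Put $s=T-t$ and $B=K\int_t^Tu_r\,dr$. Then $|x(t)+B|\leq3$, so
\[
|\Phi_x(x(T))+x(t)+B|\leq C\bigl(|L(T)-L(t)|\wedge1\bigr).
\]
Also $u_tx(t)\geq-Ks/2$ and $\E\{u_tB|\F_t\}\geq Ks(1-6m/K)$. Therefore
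\[
u_t\psi(t)\leq-Ks/2+Cms\leq0
\]
for large $K$. Thus $u$ is an extremal.

For any regular control $v$, put $B_v=x_0+K\int_0^Tv_t\,dt\in[-3/2,1/2]$. Then
\[
|\E\Phi(x^v(T))+\tfrac12\E B_v^2|\leq Cm/K.
\]
On $G_0$ we have $B_u=1/2$, so $J(u)\geq-1/8-Cm/K$. For $v\equiv-1$ we have $B_v=-3/2$. Its running cost at time $t$ vanishes unless $L(t)>1$, and so has expected integral at most $Cm/K$. Hence $J(v)\leq-9/8+Cm/K<J(u)$ for large $K$. $\bullet$

\section{Stable Noise and Bounded L\'evy Measures}

Theorems 4.4 and 5.1 together give the following characterization.

\head{Corollary 6.1} For a real valued L\'evy process $L$, the minimum principle is sufficient in the sense of Definition 2.1 if and only if $L$ has unbounded variation. In particular, if the L\'evy measure is bounded, as in \cite{AC}, it is sufficient if and only if $L$ has a nonzero Brownian component.

\head{Corollary 6.2} Let $L$ be a nonzero isotropic stable process in $R^n$ of index $\alpha\in(0,2)$. The minimum principle is sufficient for $L$ if and only if $n=1$ and $\alpha\geq1$. For each $n\geq2$ and $T>0$, a single problem satisfying (A) has non optimal extremals for all $\alpha\in(0,2)$.

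\head{Proof.} On the line, $\pi(dv)=c|v|^{-1-\alpha}dv$, so (\ref{uv}) holds exactly when $\alpha\geq1$. For $n\geq2$ the coordinate exponents are $c|\xi|^\alpha$. They are increasing on $[0,\infty)$ and satisfy (J), so Theorem 3.2 applies. $\bullet$

\head{Remark 6.3} Full information is a special case of the information structures in \cite{AC}, and additive noise is a special case of controlled noise. The counterexamples therefore also rule out a general converse in those wider settings. Theorem 4.4, on the other hand, is proved only for full information and additive noise. In dimension two or more, our results do not decide the case in which the coordinate exponents grow like $\xi^2/\log\xi$ or faster.

\end{document}
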